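\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\newcommand{\V}{\mathcal V}
\newcommand{\U}{\mathcal U}
\newcommand{\E}{\mathbb E}
\newcommand{\op}{\mathrm{op}}

\title{A Short Proof that Hamiltonians Can Be Learned at Long Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cedillo Vayson de Pradenne, Cotler and Huang showed that a random local
$n$-qubit Hamiltonian $H$ can be learned efficiently, up to scale, from
$e^{-iHt}$ at one unknown random time, however late. Their main theorem is
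that every normalized sum of local observables orthogonal to $H$ has at least
an inverse-polynomial commutator with this unitary. We give a short and
elementary proof. One explicit XYZ Hamiltonian replaces their
computer-generated rank certificates, and it works for every fixed interaction
range on every large connected graph of bounded degree. The quantitative bound
then follows from Cramer's rule and the triangle inequality. We also simplify
the learning step, and its sample cost drops from the inverse fourth power of
the commutator gap to the inverse square.
\end{abstract}

\section{Introduction}

Suppose that we can apply $U(t)=e^{-iHt}$ as often as we like, but can neither
choose nor read the time $t$. Can we find the local Hamiltonian $H$, up to
scale? Since energy is conserved, it is natural to look for the sum of local
terms that $U(t)$ changes least~\cite{LZH20}. This search is efficient if every
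competitor orthogonal to $H$ changes by a detectable amount.

Cedillo Vayson de Pradenne, Cotler and Huang~\cite{CCH26} proved that this
happens for a wide class of random local Hamiltonians. With high probability
over $H$ and $t$, all normalized $A$ in the local search space with $\tr(AH)=0$
satisfy $2^{-n}\|[U(t),A]\|_F^2\ge1/\poly(n)$. They deduce this from a static
bound on $[A,H]$, and most of their work goes into the static bound for lattice
models. They split a Gram matrix into local pieces, bound a moment of a cofactor
polynomial for each piece, and apply the Carbery--Wright inequality. They then
join the local spectral gaps with an anchoring map and a Poincar\'e inequality.
That the cofactor polynomials are nonzero is checked by computer, separately for
each lattice, range, weight and boundary environment.

We keep their route from the static bound to the dynamic bound and then to
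learning, and we make three changes.

First, we replace the computation by a proof. Consider the Hamiltonian that
couples each nearby pair of qubits by $XX+2YY+3ZZ$, with strengths that are
distinct powers of two. If a conserved observable has a term of largest weight
on a set $S$, and $j$ is a site near $S$, then it has another such term in which
$j$ replaces one site of $S$. Three exchanges along a shortest path confine the
term to two qubits, where the equations can be solved by hand.

Second, we use no local spectral gaps. Write $A=\sum_ua_uP_u$ and
$H=\sum_uh_uP_u$. If $A$ is orthogonal to $H$, then the ratios $a_u/h_u$ cannot
all be close to each other. If $[A,H]$ is small, Cramer's rule makes nearby
ratios close, and the triangle inequality makes all of them close. The
denominators are nonzero integer polynomials of bounded degree, and counting
roots shows that they are rarely small.

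Third, we estimate the quadratic form $A\mapsto\|[U(t),A]\|_F^2$ entry by entry.
Its spectral gap is the commutator gap, so the learning guarantee needs only a
scalar concentration inequality.

No result of~\cite{CCH26} is used in the proofs. Appendix~\ref{app:related} says
which ideas come from that paper and which come from elsewhere.

\section{Results}

\subsection{Setup and notation}\label{sec:setup}

Put $d=2^n$ and $\|X\|^2=\frac1d\tr(X^\dagger X)$. Let $\V$ be a family of
$N\le\poly(n)$ distinct nonidentity Hermitian Pauli strings $P_u$, each of
weight $|u|\le k$, and let $\mathcal O_\V$ be their real span. An observable
$A=\sum_ua_uP_u$ has $\|A\|=\|a\|_2$. A nonzero vector $h\in\mathbb R^\V$ defines
\begin{equation}
H(h)=\sum_{u\in\V}h_uP_u,\qquad H=\frac{\sqrt n}{\|h\|_2}\,H(h),\qquad
U=U(t)=e^{-iHt}.
\end{equation}
Thus $\|H\|^2=n$ and $\|H\|_\op\le\sqrt{nN}$. The \emph{static} and
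\emph{dynamic commutator gaps} are
\begin{equation}
\gamma_H=\min_A\|[A,H]\|^2,\qquad \gamma_U=\min_A\|[U,A]\|^2,
\end{equation}
where $A\in\mathcal O_\V$ satisfies $\|A\|=1$ and $\tr(AH)=0$. We fix
$\delta\in(0,1)$ with $\delta\ge1/\poly(n)$, and ``with high probability'' means
with probability $1-O(\delta)$. There are two kinds of ensemble.

\paragraph{(i) Pauli-injective ensembles.}
Here $h$ is supported on a set $\V_0\subseteq\V$ of size $N_0\ge2$. Let
$\mathsf E$ consist of the anticommuting pairs in $\V$ that have a member in
$\V_0$. We assume that the pairs inside $\V_0$ connect $\V_0$, that every string
of $\V$ belongs to a pair, and that distinct pairs have distinct products up to
phase. The coefficients may be random or fixed, provided that
$\min_{u\in\V_0}|h_u|\ge\|h\|_2/\poly(n)$ with high probability.

\paragraph{(ii) Geometrically local ensembles.}
The qubits are the sites of a connected graph $G$ of bounded degree, and $R\ge1$
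is a fixed integer. Distinct sites $i,j$ are \emph{near}, written $i\sim j$, if
$\dist_G(i,j)\le R$. The family $\V$ is \emph{geometric} if the support of each
string has diameter at most $R$ and each site lies in some support. Define the
commutator matrix $B(h)$, whose rows are indexed by Pauli strings $w$, by
\begin{equation}\label{eq:B}
[A,H(h)]=2i\sum_w\bigl(B(h)a\bigr)_wP_w .
\end{equation}
For a set $C$ of sites, let $\U_C\subseteq\V$ consist of the strings whose
support comes within distance $R$ of $C$. Let $B_C(h)$ be the submatrix of
$B(h)$ with the columns $\U_C$ and the rows whose support meets $C$. We call $\V$
\emph{locally nondegenerate} if every site lies in a set $C$ of at most four
sites such that
\begin{equation}\label{eq:rank}
\rank B_C(h^0)\ge|\U_C|-1\quad\text{for some }h^0\in\mathbb R^\V.
\end{equation}
We fix one such set for each site and call these sets \emph{patches}. Then
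$D:=\max_C|\U_C|=O(1)$.

An ensemble of type (ii) is a random vector $h$ on a locally nondegenerate
geometric family, with the following two properties for some
$1\le K,L\le\poly(n)$. The restriction of $h$ to $\U_C$ has a density bounded by
$K$ for each patch $C$, and $\Pr[\|h\|_\infty>L]\le\delta$.

The structural nondegeneracy assumption of~\cite{CCH26} is the case
of~\eqref{eq:rank} in which every patch is a single site, so every family that
satisfies it is locally nondegenerate.

\subsection{Learning from one unknown time}

\begin{theorem}[Single-time learning]\label{thm:learning}
Let $H$ come from an ensemble of type \textup{(i)} or \textup{(ii)} with
$k=O(\log n)$, and let $t$ be uniform in $[0,T]$ for any $T\ge1/\poly(n)$. For
every $\varepsilon\ge1/\poly(n)$, a polynomial-time algorithm that applies $U(t)$
to random product states and measures in random Pauli bases returns, with high
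probability, an estimate $\widehat H$ such that
$\min_{s=\pm1}\|\widehat H-sH\|_\op\le\varepsilon$.
\end{theorem}

This is~\cite[Theorem 2.1]{CCH26}. It follows from Theorem~\ref{thm:main} below
and Theorem~\ref{thm:recovery}. Given a lower bound $\gamma$ on $\gamma_U$, our
algorithm uses $U$ a total of $\widetilde O(9^knN^3\gamma^{-2}\varepsilon^{-2})$
times. The bound in~\cite{CCH26} is
$\widetilde O(27^knN^3\gamma^{-4}\varepsilon^{-2})$.

\subsection{Commutator gaps}

\begin{theorem}[Commutator-gap theorem]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[\textup{(a)}] For an ensemble of type \textup{(i)} or \textup{(ii)},
$\gamma_H\ge1/\poly(n)$ with high probability.
\item[\textup{(b)}] If $t$ is then drawn uniformly from $[0,T]$, for any
$T\ge1/\poly(n)$, then also $\gamma_U\ge1/\poly(n)$ with high probability.
\item[\textup{(c)}] Suppose that no ball of radius $2R$ covers $G$. Then every
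geometric family that contains $X_iX_j$, $Y_iY_j$ and $Z_iZ_j$ for all $i\sim j$
is locally nondegenerate.
\end{enumerate}
\end{theorem}

Parts (a) and (b) are~\cite[Theorem 2.2]{CCH26}. Part (a) is proved with explicit
bounds in Theorems~\ref{thm:injective} and~\ref{thm:geometric}, and part (b)
follows from it by Theorem~\ref{thm:dynamic}.

Part (c), proved in Appendix~\ref{app:witness}, takes the place of the computer
certificates. Its condition on $G$ holds as soon as $n$ exceeds a constant
depending on $R$ and the degree. It applies to the XYZ chain, to the dense
families for all $k\ge2$ and all $R$, and to the two-body families without
fields, on any lattice and with any boundary. Appendix~\ref{app:ensembles} checks
the coefficient laws of~\cite{CCH26}, including the smoothed and log-concave
ones.

\subsection{Weak equilibration}

Put $A(t)=U^\dagger AU$. Expanding the square gives
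\begin{equation}\label{eq:auto}
\|[U,A]\|^2=\|A-A(t)\|^2=2\|A\|^2-\tfrac2d\tr\bigl(A(t)A\bigr).
\end{equation}
Hence, on the event in Theorem~\ref{thm:main}(b), every normalized
$A\in\mathcal O_\V$ orthogonal to $H$ has
$\frac1d\tr(A(t)A)\le1-\gamma_U/2\le1-1/\poly(n)$. This is the weak equilibration
statement of~\cite[Theorem 2.3]{CCH26}, obtained in the same way.

\section{Discussion}

Part (c) is short because the witness $h^0$ does not have to resemble a typical
sample. Its only purpose is to show that one integer polynomial is nonzero. We
may therefore switch off all fields and all terms of weight above two, and give
the remaining couplings very different sizes.

Four-site patches have a cost. The degree of the polynomial in the geometric gap
is linear in $D$, and $D$ can be up to four times larger than for single-site
patches. Also, part (c) does not establish the single-site rank condition itself.
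Whenever that condition is assumed, as in~\cite[Theorem C.13]{CCH26}, our proof
can use single-site patches. Uniform, Gaussian and smoothed coefficients on the
families above need no such assumption. It would be interesting to prove a gap
whose exponent does not depend on $k$, $R$ or the degree.

\appendix
\bigskip
\noindent{\LARGE\bfseries Appendices}

\paragraph{Roadmap.}
Appendix~\ref{app:related} discusses earlier work. Appendix~\ref{app:dynamic}
passes from the static gap to the dynamic gap. Appendix~\ref{app:static} proves
the static gaps and constructs the witness. Appendix~\ref{app:learning} gives the
learning algorithm.

\section{Related work}\label{app:related}

As far as we know, \cite{CCH26} contains the only earlier proof of the
commutator-gap theorem. We take from it the overall plan, the commutator matrix,
the idea of a local rank condition on the rows that touch a site, and the ratios
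$a_u/h_u$, which it uses in the Pauli-injective case. Appendices~\ref{app:dynamic}
and~\ref{app:injective} are condensed forms of its arguments, and we claim no new
idea there.

Li, Zou and Hsieh~\cite{LZH20} proposed learning $H$ from energy conservation on
random product states at a single time. They controlled its stability through the
correlation matrix that we estimate in Appendix~\ref{app:learning}, assuming the
eigenstate thermalization hypothesis. Conserved quantities were identified as
extremal eigenvectors of a correlation matrix in~\cite{MPP15}. Our estimator for
the entries is the process version~\cite{KTCT21,LLC21} of classical
shadows~\cite{HKP20}; see also~\cite{Car24}.

Studying the largest terms of a commutator is the method of
Shiraishi~\cite{Shi19} for excluding local conserved quantities, developed further
in~\cite{ST24,Hok25}. Our exchange step is close to the injectivity argument of
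Hokkyo, and the three-site XYZ calculation appears in coordinates
in~\cite[Section III.B]{Hok25}. What we add is the use of these exchanges along a
short path, which needs only the equations touching four sites of an arbitrary
graph.

The passage from one witness to almost every Hamiltonian is used
in~\cite{QR19,DHM26}. The latter paper treats exact conservation laws of
translation-invariant systems, and one of its examples also uses the bond
$XX+2YY+3ZZ$, with a field. Determinant estimates under Gaussian smoothing also
appear in~\cite{GMC26}, where the learner chooses short evolution times.
Lemma~\ref{lem:smallball} is a folklore real analogue of the Schwartz--Zippel
lemma~\cite{Sch80,Zip79}.

\section{From $[H,A]$ to $[U(t),A]$}\label{app:dynamic}

\begin{theorem}[Dynamical reduction]\label{thm:dynamic}
Let $t$ be uniform in $[0,T]$, and put $\Lambda=\|H\|_\op+1/T$. With probability
at least $1-\delta$,
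\begin{equation}
\|[U(t),A]\|\ge\frac{\delta}{9N\Lambda}\,\|[A,H]\|
\qquad\text{for all }A\in\mathcal O_\V .
\end{equation}
\end{theorem}

\begin{proof}
Work in an eigenbasis of $H$, and put $\tau=\delta/(4N\Lambda)$. Call an entry
$(p,q)$ with energy difference $\omega\ne0$ \emph{resonant} if $t$ is within
$\tau$ of $\frac{2\pi}{\omega}\mathbb Z$. The interval $[0,T]$ is covered by at
most $T|\omega|/2\pi+1$ periods, and $|\omega|\le2\|H\|_\op$. So each entry is
resonant with probability at most $2\tau\Lambda$. Every entry that is not
resonant satisfies
\begin{equation}\label{eq:entry}
|[U(t),A]_{pq}|=|e^{i\omega t}-1|\,|A_{pq}|
\ge\frac{2\tau}{\pi}|\omega|\,|A_{pq}|=\frac{2\tau}{\pi}\,|[A,H]_{pq}|.
\end{equation}

Let $Y_1,Y_2,\dots$ be a basis of the span of the commutators $[P_u,H]$ that is
orthonormal for the unnormalized Frobenius norm $\|\cdot\|_F$. Give the entry
$(p,q)$ the weight $\mu_{pq}=\sum_j|(Y_j)_{pq}|^2$. The weights sum to at most
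$N$. By Markov's inequality, the resonant entries have total weight at most
$1/2$, except with probability at most $4N\tau\Lambda=\delta$.

By Cauchy--Schwarz, every $Y$ in the span has $|Y_{pq}|^2\le\mu_{pq}\|Y\|_F^2$.
So on the event above, for every $A$, the entries that are not resonant carry at
least half of $\|[A,H]\|_F^2$. Summing the squares in~\eqref{eq:entry} gives
$\|[U(t),A]\|\ge\frac{\sqrt2\,\tau}{\pi}\|[A,H]\|$, and $4\pi/\sqrt2<9$.
\end{proof}

\section{Static commutator gaps}\label{app:static}

In both regimes, orthogonality to $H$ enters only through the following form of
Popoviciu's inequality.

\begin{lemma}[The ratios are spread out]\label{lem:spread}
Let $a\perp h$, where $h$ has no zero entry, and put $r_u=a_u/h_u$. Then
$\max_ur_u-\min_ur_u\ge2\|a\|_2/\|h\|_2$.
\end{lemma}

\begin{proof}
Under the probability weights $h_u^2/\|h\|_2^2$, the ratios have mean zero and
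variance $\|a\|_2^2/\|h\|_2^2$. The variance is at most the mean squared distance
from the midpoint of their range.
\end{proof}

\subsection{The Pauli-injective gap}\label{app:injective}

\begin{theorem}[Pauli-injective gap]\label{thm:injective}
In case \textup{(i)}, scale $h$ so that $\|h\|_2^2=n$, and let
$h_{\min}=\min_{u\in\V_0}|h_u|>0$. Then $\gamma_H\ge16h_{\min}^4/(nN_0)$.
\end{theorem}

\begin{proof}
Distinct pairs have distinct products, so
$\|[A,H]\|^2=4\sum_{\{u,v\}\in\mathsf E}(a_uh_v-a_vh_u)^2$. Split $a\perp h$ into
its part $a'$ on $\V_0$ and the remainder $a''$, so that $a'\perp h$. A pair
inside $\V_0$ contributes $4h_u^2h_v^2(r_u-r_v)^2$. Join the largest ratio to the
smallest by a path of fewer than $N_0$ such pairs. By Cauchy--Schwarz and
Lemma~\ref{lem:spread}, this path contributes at least
$16h_{\min}^4\|a'\|_2^2/(nN_0)$. The pairs that leave $\V_0$ contribute at least
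$4h_{\min}^2\|a''\|_2^2$. The claim follows because
$nN_0\ge N_0^2h_{\min}^2\ge4h_{\min}^2$.
\end{proof}

Since $n\le N_0\|h\|_\infty^2$, this bound implies those
of~\cite[Theorem C.4 and Lemma C.6]{CCH26}.

\subsection{The geometrically local gap}

\subsubsection{Cramer's rule on a patch}

The entry $B(h)_{w,u}$ is $\pm h_v$ if some $v\in\V$ anticommutes with $u$ and
has $P_uP_v\propto P_w$, and it is zero otherwise. In the first case $u$ and $v$
share a site. Every site of $w$ belongs to $u$ or to $v$, and so lies within
distance $R$ of this shared site. If $w$ meets $C$, it follows that
$u,v\in\U_C$. Thus \emph{the rows of $B(h)$ that meet $C$ vanish outside the
columns $\U_C$, and they depend only on the coefficients in $\U_C$.}

For each patch $C$, use~\eqref{eq:rank} to choose a square submatrix $Q_C$ of
$B_C$ of order $|\U_C|-1$ whose determinant $q_C(h)$ is not the zero polynomial.

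\begin{proposition}[Deterministic bound]\label{prop:cramer}
Let $L\ge1$. Suppose that $\|h\|_\infty\le L$, and that
$|h_uq_C(h)|\ge\kappa>0$ for every patch $C$ and every $u\in\U_C$. Then
\begin{equation}\label{eq:det}
\gamma_H\ge\left(\frac{2\kappa}{D!\,L^{D+2}N\sqrt n}\right)^2 .
\end{equation}
\end{proposition}

\begin{proof}
Let $a\perp h$ be a unit vector. Every string lies in some $\U_C$, so the ratios
$r_u=a_u/h_u$ are defined. Fix a patch $C$, and let $o\in\U_C$ be the column that
$Q_C$ omits. The vector $x=a-r_oh$ has $x_o=0$. It also has $B(h)x=B(h)a$,
because $H(h)$ commutes with itself. Hence $Q_C$ maps the restriction of $x$ to
$\U_C\setminus\{o\}$ to a subvector of $B(h)a$. Cramer's rule gives, for
$u\in\U_C$,
\begin{equation}
\kappa\,|r_u-r_o|\le|q_C(h)\,x_u|\le D!\,L^D\|B(h)a\|_2
=\tfrac12D!\,L^D\|[A,H(h)]\|.
\end{equation}
So any two ratios in $\U_C$ differ by at most $D!\,L^D\|[A,H(h)]\|/\kappa$.

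If $C$ and $C'$ are the patches of adjacent sites, then any string acting on one
of these sites lies in $\U_C\cap\U_{C'}$. Following a path in $G$, we can
therefore pass between any two strings through at most $n$ patches. By
Lemma~\ref{lem:spread},
\begin{equation}
\frac2{\|h\|_2}\le\max_ur_u-\min_ur_u\le\frac{nD!\,L^D}{\kappa}\,\|[A,H(h)]\|.
\end{equation}
Now use $H=\sqrt n\,H(h)/\|h\|_2$ and $\|h\|_2^2\le NL^2$.
\end{proof}

\subsubsection{A small-ball bound}

\begin{lemma}[Integer polynomials are rarely small]\label{lem:smallball}
Let $p$ be a nonzero polynomial of degree at most $e$ with integer coefficients,
and let $x$ be uniform in $[-L,L]^m$. Then $\Pr[|p(x)|<\theta^e]\le e\theta/L$
for $0<\theta\le1$.
\end{lemma}

\begin{proof}
We use induction on $m$. If $m=0$, then $|p|\ge1$. Otherwise let $f$ be the
degree of $p$ in $x_m$, and let $p_0(x_1,\dots,x_{m-1})$ be the coefficient of
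$x_m^f$, which has degree at most $e-f$. By induction, $|p_0|\ge\theta^{e-f}$
except with probability at most $(e-f)\theta/L$. Fix such values of
$x_1,\dots,x_{m-1}$, and factor $p=p_0\prod_{j=1}^f(x_m-\zeta_j)$ over
$\mathbb C$. If $|p|<\theta^e$, then $x_m$ is within $\theta$ of some $\zeta_j$.
This has probability at most $f\theta/L$.
\end{proof}

\begin{theorem}[Geometric gap]\label{thm:geometric}
In case \textup{(ii)}, put $\theta=\delta/\bigl(nD^2K(2L)^D\bigr)$. With
probability at least $1-2\delta$, the bound~\eqref{eq:det} holds with
$\kappa=\theta^D$. In particular, $\gamma_H\ge1/\poly(n)$.
\end{theorem}

\begin{proof}
There are at most $nD$ polynomials $h_uq_C(h)$. Each is a nonzero integer
polynomial of degree at most $D$ in the coordinates $\U_C$, whose joint density
is at most $K$. By Lemma~\ref{lem:smallball}, the event that $\|h\|_\infty\le L$
and $|h_uq_C(h)|<\theta^D$ has probability at most
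$K(2L)^DD\theta=\delta/(nD)$. Take a union bound, add
$\Pr[\|h\|_\infty>L]\le\delta$, and apply Proposition~\ref{prop:cramer}.
\end{proof}

\subsubsection{One witness for all graphs}\label{app:witness}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(c)}]
Write $\sigma=(\sigma^1,\sigma^2,\sigma^3)=(X,Y,Z)$. Assign distinct powers of
two $\lambda_{ij}$ to the unordered near pairs, and define $h^0$ by
\begin{equation}
H(h^0)=\sum_{\{i,j\}}J_{ij},\qquad
J_{ij}=\lambda_{ij}\sum_{\beta=1}^3\beta\,\sigma_i^\beta\sigma_j^\beta
\quad\text{if }i\sim j,
\end{equation}
with $J_{ij}=0$ otherwise. Given a site $z_0$, choose a site $z_3$ at distance
$2R+1$ from it. On a shortest path between them, let $z_1$ and $z_2$ be the sites
at distances $R$ and $2R$ from $z_0$. Then $z_0\sim z_1\sim z_2\sim z_3$. We take
$C=\{z_0,z_1,z_2,z_3\}$.

Let $A$ be a real combination of the strings in $\U_C$ other than
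$X_{z_2}X_{z_3}$, and suppose that $[A,H(h^0)]$ contains no string that meets
$C$. We show that $A=0$. This says that $|\U_C|-1$ columns of $B_C(h^0)$ are
independent, which is~\eqref{eq:rank}.

Suppose that $A\ne0$. Write $A=\sum_SA_S$, where $A_S$ collects the strings with
support exactly $S$. Let $m$ be the largest size of a set $S$ with $A_S\ne0$, and
call the sets of size $m$ with $A_S\ne0$ \emph{live}. The commutator
$[A_S,J_{ij}]$ acts within $S$ unless exactly one of $i,j$ lies in $S$, and in
that case all its strings have support $S\cup\{i,j\}$. So if $W$ is a set of
$m+1$ sites that meets $C$, the part of $[A,H(h^0)]$ with support $W$ gives
\begin{equation}\label{eq:top}
\sum_{j\in W}\Bigl[A_{W\setminus\{j\}},\sum_{s\in W\setminus\{j\}}J_{sj}\Bigr]=0 .
\end{equation}

\emph{Step 1: exchange.} If $S$ is live and $j\in C$ is within distance $R$ of
$S$, then there is a live set $S'$ with $j\in S'\subseteq S\cup\{j\}$.

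If $j\in S$, take $S'=S$. Otherwise apply~\eqref{eq:top} to $W=S\cup\{j\}$. The
term indexed by $j$ is
\begin{equation}
\sum_{\beta=1}^3\beta\,[A_S,F_\beta]\,\sigma_j^\beta,\qquad
F_\beta=\sum_{s\in S,\ s\sim j}\lambda_{sj}\sigma_s^\beta .
\end{equation}
Fix $s\in S$ near $j$. Signed sums of distinct powers of two are distinct, so
$\sigma_s^\beta$ is a function of $F_\beta$. If the displayed term vanished,
$A_S$ would commute with all three $\sigma_s^\beta$ and would act trivially on
$s$, which is impossible. So another term of~\eqref{eq:top} is nonzero, and it
supplies $S'$.

\emph{Step 2: walking along the path.} Every live set comes within distance $R$
of $C$. By Step 1, some live set contains a site of $C$. Repeating Step 1 along
the path gives a live set $S_0$ that contains $z_0$. Now apply Step 1 with
$j=z_1,z_2,z_3$ in turn. We obtain a live set $S$ with
\begin{equation}
z_3\in S\subseteq S_0\cup\{z_1,z_2,z_3\}.
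\end{equation}
The sites of $S_0\cup\{z_1\}$ are within distance $R$ of $z_0$, and hence farther
than $R$ from $z_3$. Since $S$ has diameter at most $R$, either $S=\{z_3\}$ or
$S=\{z_2,z_3\}$. From now on we write $1,2,3$ for the sites $z_1,z_2,z_3$.

\emph{Step 3: the case $S=\{3\}$.} Write $A_{\{2\}}=x\cdot\sigma_2$ and
$A_{\{3\}}=y\cdot\sigma_3$ with $x,y\in\mathbb R^3$. For $W=\{2,3\}$,
equation~\eqref{eq:top} reads $[x\cdot\sigma_2+y\cdot\sigma_3,J_{23}]=0$. For
distinct Pauli indices $\alpha,\beta,\nu$, the coefficient of
$\sigma_2^\nu\sigma_3^\beta$ gives $\beta x_\alpha=\nu y_\alpha$. Exchanging
$\beta$ and $\nu$ gives $\nu x_\alpha=\beta y_\alpha$. Since $\beta^2\ne\nu^2$,
we get $y=0$, so $S$ is not live.

\emph{Step 4: the case $S=\{2,3\}$.} The sites $1$ and $3$ are not near, so for
$W=\{1,2,3\}$ equation~\eqref{eq:top} reads
$[A_{\{1,2\}},J_{23}]=[J_{12},A_{\{2,3\}}]$. Write
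\begin{equation}
A_{\{1,2\}}=\lambda_{12}\sum_\alpha\alpha\,\sigma_1^\alpha\,(x^\alpha\cdot\sigma_2),
\qquad
A_{\{2,3\}}=\lambda_{23}\sum_\beta\beta\,(y^\beta\cdot\sigma_2)\,\sigma_3^\beta
\end{equation}
with $x^\alpha,y^\beta\in\mathbb R^3$, and let $e_1,e_2,e_3$ be the standard
basis. Since $[x\cdot\sigma,y\cdot\sigma]=2i(x\times y)\cdot\sigma$, the
coefficient of $\sigma_1^\alpha\sigma_3^\beta$ gives
\begin{equation}\label{eq:cross}
x^\alpha\times e_\beta=e_\alpha\times y^\beta\qquad\text{for all }\alpha,\beta .
\end{equation}
Taking the inner product with $e_\beta$ shows that $y^\beta$ is orthogonal to
$e_\beta\times e_\alpha$ for every $\alpha$. Hence $y^\beta=\eta_\beta e_\beta$
for a scalar $\eta_\beta$, and in the same way $x^\alpha=\xi_\alpha e_\alpha$.
Now~\eqref{eq:cross} says that $\xi_\alpha=\eta_\beta$ whenever
$\alpha\ne\beta$, so $\eta_1=\eta_2=\eta_3$. But $\eta_1=0$, because $A$ does not
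contain $X_2X_3$. Thus $A_{\{2,3\}}=0$, and again $S$ is not live.

Both cases are impossible, so $A=0$.
\end{proof}

\subsection{Explicit and smoothed ensembles}\label{app:ensembles}

\paragraph{Families.}
The transverse-field Ising family on a connected graph is Pauli-injective. Its
anticommuting pairs $\{X_i,Z_iZ_j\}$ form the connected incidence graph, and the
product $Y_iZ_j$ determines the pair.

The families certified in~\cite[Appendix C.2.7]{CCH26} are of three kinds: the
nearest-neighbor XYZ chain, all strings of weight at most $k$ and diameter at
most $R$ with $k\ge2$, and all strings of weight two and diameter at most $R$.
Each is geometric and contains $X_iX_j$, $Y_iY_j$ and $Z_iZ_j$ for every near
pair, and this remains true if one-site fields are added. So
Theorem~\ref{thm:main}(c) applies to all of them.

\paragraph{Coefficients.}
Let $h=\mu+\varsigma g$, where $0<\varsigma\le1$ and the entries of $g$ are
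independent and either uniform in $[-1,1]$ or standard Gaussian. Assume that
$\|\mu\|_\infty$ and $1/\varsigma$ are at most $\poly(n)$. This includes Gaussian
smoothing. It also includes centered uniform and Gaussian coefficients of any
scale, since rescaling $h$ does not change $H$. Each $h_u$ has density at most
$1/(2\varsigma)$, so the requirements of type (ii) hold with
\begin{equation}
K=\varsigma^{-D},\qquad L=\|\mu\|_\infty+\sqrt{2\log(2N/\delta)} .
\end{equation}
For type (i), draw the coefficients on $\V_0$ in the same way. With probability
at least $1-2\delta$ we have $\varsigma\delta/N\le|h_u|\le L$ on $\V_0$, as
required.

\begin{remark}[Log-concave laws]
Theorems~\ref{thm:learning} and~\ref{thm:main}(a,b) also hold under the
hypotheses of~\cite[Theorem C.13]{CCH26}. There the patches are single sites, the
restriction of $h$ to each $\U_C$ has a log-concave density, and
$\E S_C\ge\eta_0>0$. The polynomial $S_C$ is the sum of the principal minors of
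order $|\U_C|-1$ of $B_C^{\mathsf T}\Theta B_C$, where $\Theta$ is a fixed
diagonal matrix with entries in $(0,1]$.

The matrix $B_C$ has at most $D^2$ nonzero rows. By Cauchy--Binet, $S_C$ is
therefore at most the sum of the squares of $O(1)$ minors of $B_C$ of order
$|\U_C|-1$, and we may choose $q_C$ with $\E q_C^2=\Omega(\eta_0)$. For this
variant only, we replace Lemma~\ref{lem:smallball} by the Carbery--Wright
inequality~\cite[Theorem 8]{CW01}: under a log-concave density, a nonzero
polynomial $p$ of degree at most $e\ge1$ satisfies
$\Pr[|p|\le\theta^e(\E p^2)^{1/2}]\le c\,e\,\theta$ for all $\theta>0$, where $c$
is an absolute constant. With probability at least $1-\delta$, all patches then
have $|q_C|=\Omega(\sqrt{\eta_0}\,(\delta/n)^D)$. As in~\cite{CCH26}, the gap is
inverse-polynomial whenever $1/\eta_0$, $\max_u|h_u|$ and $1/\min_u|h_u|$ are
polynomially bounded, now by Proposition~\ref{prop:cramer}.
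\end{remark}

\section{Hamiltonian learning}\label{app:learning}

\subsection{Algorithm}

Define real $N\times N$ matrices by
\begin{equation}
\Phi_{uv}=\tfrac1d\tr(P_uUP_vU^\dagger),\qquad M=2I-\Phi-\Phi^{\mathsf T}.
\end{equation}
By~\eqref{eq:auto}, $a^{\mathsf T}Ma=\|[U,A]\|^2$. So $M$ is positive
semidefinite, $Mh=0$, and the least eigenvalue of $M$ on $h^\perp$ is $\gamma_U$.
The algorithm estimates $M$ and returns its lowest eigenvector.

\begin{enumerate}
\item Prepare each qubit independently in a uniformly random one of the six Pauli
eigenstates, and call the product state $\rho$. Apply $U$, and measure each qubit
in an independent, uniformly random Pauli basis. Call the observed product state
$\rho'$.
\item Repeat this $m$ times, and let $\widehat\Phi_{uv}$ be the average of
$\phi_{uv}=3^{|u|+|v|}\tr(P_u\rho')\tr(P_v\rho)$.
\item Find a unit eigenvector $\hat a$ for the least eigenvalue of
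$\widehat M=2I-\widehat\Phi-\widehat\Phi^{\mathsf T}$. Return
$\widehat H=\sqrt n\sum_u\hat a_uP_u$.
\end{enumerate}

\subsection{Guarantee}

\begin{theorem}[Recovery from the dynamic gap]\label{thm:recovery}
Suppose that $\gamma_U\ge\gamma>0$ and $0<\varepsilon\le1$. If
$m\ge144\cdot9^knN^3\gamma^{-2}\varepsilon^{-2}\log(2N^2/\delta)$, then
$\min_{s=\pm1}\|\widehat H-sH\|_\op\le\varepsilon$ with probability at least
$1-\delta$.
\end{theorem}

\begin{proof}
The factor $\tr(P_u\rho')$ is zero unless the measurement bases agree with $P_u$
on its support. This happens with probability $3^{-|u|}$, and the factor is then
the outcome $\pm1$ of measuring $P_u$. Hence
$\E[3^{|u|}\tr(P_u\rho')\mid\rho]=\tr(P_uU\rho U^\dagger)$. Averaging one qubit
at a time gives $\E[3^{|v|}\tr(P_v\rho)\rho]=P_v/d$. Therefore
$\E\phi_{uv}=\Phi_{uv}$. Also $|\phi_{uv}|\le9^k$ and
$\E\phi_{uv}^2=3^{|u|+|v|}\le9^k$.

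Put $\xi=\gamma\varepsilon/(6N\sqrt{nN})$, which is at most $1$ because
$\gamma\le4$. Bernstein's inequality says that an average of $m$ independent
centered variables, bounded by $b$ and of variance at most $V$, exceeds $\xi$ in
absolute value with probability at most $2\exp(-m\xi^2/(2V+2b\xi/3))$. With
$V=9^k$ and $b=2\cdot9^k$, this is at most
$2\exp(-m\xi^2/(4\cdot9^k))\le\delta/N^2$. So with probability at least
$1-\delta$, every entry of $\widehat\Phi-\Phi$ is at most $\xi$ in absolute
value, and $\|\widehat M-M\|_\op\le2N\xi$.

On this event the least eigenvalue of $\widehat M$ is within $2N\xi$ of zero, so
$\|M\hat a\|_2\le4N\xi$. The component of $\hat a$ orthogonal to $h$ therefore
has norm at most $4N\xi/\gamma$. For the sign $s$ with $s\,\hat a\cdot h\ge0$,
this gives
\begin{equation}
\|\widehat H-sH\|_\op
\le\sqrt{nN}\,\Bigl\|\hat a-s\frac{h}{\|h\|_2}\Bigr\|_2
\le\sqrt{2nN}\;\frac{4N\xi}{\gamma}\le\varepsilon .\qedhere
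\end{equation}
\end{proof}

The running time is polynomial in $m$, $n$ and $N$. Together with
Theorem~\ref{thm:main}(b), this proves Theorem~\ref{thm:learning}.

\end{document}
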